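# Reasoning about knowledge on regular expressions is 2EXPTIME-complete for one agent and non-elementary for two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public Observation Logic (POL) describes how knowledge changes when public observations are matched against expectations given by regular expressions. Ghosh, Ghosh and Schwarzentruber state that its satisfiability problem is 2EXPTIME-complete. We show that this is false when there are two or more agents, and we prove a corrected statement. Over alphabets with at least two letters, satisfiability is 2EXPTIME-complete for one agent, while for two or more agents it is decidable but not elementary. In the latter case, it is $(d+1)$EXPTIME-complete for formulas of agent alternation depth at most $d$, for every fixed $d\ge1$.

**Keywords:** Public observation logic · Tree automata · Satisfiability problem · Complexity

## 1 Introduction

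An agent that watches its surroundings learns by discarding the situations in which it would have expected to see something else. Public Observation Logic [2] formalises this. Each state of an epistemic model carries a regular expression, and the state disappears once the observed word can no longer be completed to match it.

**Example 1.** A technician listens to a battery-powered beacon without knowing its charge. Each beep $a$ rules out one more value of the charge. Even if the beacon never stops, she considers it possible after every beep that it was the last.

The main theorem of Ghosh, Ghosh and Schwarzentruber [1] says that POL satisfiability is 2EXPTIME-complete for multi-agent formulas. **That theorem cannot be proved at full strength, because its upper bound is false.** The argument in [1] rests on a finite model property, which Example 1 already violates. Moreover, no other argument can give the bound once there are two agents.

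The complexity is governed by the *alternation depth*, which counts the changes of agent among nested knowledge operators (Section 2). We prove the following.

**Theorem 2.** *Fix $d\ge1$. Satisfiability of POL formulas of alternation depth at most $d$ is in $(d+1)$EXPTIME. It is $(d+1)$EXPTIME-hard provided that there are at least two letters and, if $d\ge2$, at least two agents. The hardness also holds for satisfiability in finite models.*

**Corollary 3.** *Suppose there are at least two letters.*

1. *With one agent, POL satisfiability is 2EXPTIME-complete.*
2. *With two or more agents, it is decidable and 2EXPTIME-hard, but it belongs to $k$EXPTIME for no $k$.*

So the hardness half of the theorem of [1] holds, already with one agent and two letters. The membership half holds at alternation depth one and fails from depth two onwards.

For the upper bound, we describe each state by a labelled tree (Section 4) and recognise the relevant trees with Büchi automata (Section 5). This replaces the filtration, Hintikka sets, bubble structures and translation into deterministic PDL used in [1]. For the lower bound, two formula schemes suffice (Section 6). One measures an exponential distance. The other runs a queue machine whose queue is as long as a distance already measured. From the literature we use only standard facts on tree automata and complexity classes, and no result of [1].

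## 2 Public Observation Logic

Let $\mathcal P$ be a countable set of propositions, $Ag$ a finite set of agents and $\Sigma$ a finite non-empty alphabet. For the upper bound, $Ag$ and $\Sigma$ may be part of the input. Observation expressions and formulas are given by

$$\pi ::= \emptyset \mid a \mid \pi+\pi \mid \pi;\pi \mid \pi^*, \qquad \varphi ::= \top \mid p \mid \neg\varphi \mid \varphi\vee\varphi \mid \hat K_i\varphi \mid \langle\pi\rangle\varphi .$$

We write $\mathcal L(\pi)$ for the language of $\pi$, $\varepsilon$ for $\emptyset^*$, and $[\pi]\varphi$ for $\neg\langle\pi\rangle\neg\varphi$.

**Definition 4.** A *model* $\mathcal M=(S,(R_i)_{i\in Ag},V,Exp)$ consists of a non-empty set $S$ of states, equivalence relations $R_i$ on $S$, a valuation $V:S\to2^{\mathcal P}$, and an observation expression $Exp(s)$ for each state $s$.

A state $s$ *survives* a word $w$ if $w$ is a prefix of a word in $\mathcal L(Exp(s))$. The model $\mathcal M|_w$ is the restriction of $\mathcal M$ to the states that survive $w$, with $Exp(s)$ replaced by an expression for $\{u\mid wu\in\mathcal L(Exp(s))\}$.

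Propositions and Boolean connectives are interpreted as usual. Furthermore:

- $\mathcal M,s\models\hat K_i\psi$ iff $\mathcal M,t\models\psi$ for some $t$ with $sR_it$;
- $\mathcal M,s\models\langle\pi\rangle\psi$ iff $s$ survives some $w\in\mathcal L(\pi)$ with $\mathcal M|_w,s\models\psi$.

When $\mathcal M$ is clear, we write $s,w\models\psi$ for "$s$ survives $w$ and $\mathcal M|_w,s\models\psi$". Updating by $w$ and then by $u$ amounts to updating by $wu$. Hence, whenever $s$ survives $w$,

$$s,w\models\hat K_i\psi\iff t,w\models\psi\text{ for some }t\text{ with }sR_it,\tag{1}$$

$$s,w\models\langle\pi\rangle\psi\iff s,wu\models\psi\text{ for some }u\in\mathcal L(\pi).\tag{2}$$

**Alternation depth.** Along each branch of the syntax tree of $\varphi$, list the agents of the knowledge operators and merge consecutive repetitions. The greatest length of such a list is $ad(\varphi)$. For instance, $ad(\hat K_1\langle a\rangle\neg\hat K_1p)=1$ and $ad(\hat K_1\hat K_2\hat K_1p)=3$.

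We put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$EXPTIME is deterministic time $\exp_k(n^{O(1)})$.

**Empty expectations.** As in [4], we assume $\mathcal L(Exp(s))\neq\emptyset$ for all $s$, so that $\mathcal M|_\varepsilon=\mathcal M$. The definition in [1] omits this requirement, but the two satisfiability problems reduce to each other as follows.

- A formula $\varphi$ has a model in our sense iff $\langle\varepsilon\rangle\varphi$ has one in the sense of [1].
- Conversely, fix $z\in\Sigma$ and obtain $\varphi^z$ by replacing each outermost $\langle\pi\rangle$ in $\varphi$ with $\langle z;\pi\rangle$. Replacing each $Exp(s)$ with $\varepsilon+z;Exp(s)$ turns a model of $\varphi$ into a model of $\varphi^z$ with non-empty expectations. Taking the residual of each expectation by $z$ turns any model of $\varphi^z$ into a model of $\varphi$.

Both reductions preserve the agents, the alphabet, the alternation depth and finiteness of models. Our results therefore hold under either convention.

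## 3 Failure of the finite model property

**Proposition 5.** *The formula $\langle a\rangle\top\wedge[a^*](\langle a\rangle\top\wedge\hat K_1[a]\bot)$ is satisfiable, but has no finite model.*

*Proof.* Take a single $R_1$-class, containing a state $s$ with expectation $a^*$ and, for each $n\ge0$, a state with expectation $a^n$. The formula holds at $s$.

Conversely, a state satisfying the formula survives every $a^n$. So for every $n$, some state survives $a^n$ but not $a^{n+1}$. These states are pairwise distinct. ∎

This refutes Theorem 7 of [1] (arXiv numbering), and with it the filtration result, Theorem 13. The filtration merges states that currently satisfy the same closure formulas, although later observations may separate them. We therefore record the whole future of a state.

## 4 Unraveling a model into trees

### 4.1 Traces and views

A *tree* is a map from $\Sigma^*$ to a finite set of labels. It is *regular* if, for each label, the words carrying that label form a regular language.

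Fix a formula $\varphi$, and disregard the agents that do not occur in it. Let $Sub$ consist of $\top$ and the subformulas of $\varphi$, and let $F_i=\{\psi\mid\hat K_i\psi\in Sub\}$.

**Definition 6.** Let $X:\Sigma^*\to2^{Sub}$, and call $w$ *alive* if $X(w)\ne\emptyset$. The tree $X$ is a *trace* if the alive words form a non-empty prefix-closed set and the following hold for all alive $w$ and all formulas of $Sub$:

- **(T1)** $\top\in X(w)$, and $p\in X(w)$ iff $p\in X(\varepsilon)$.
- **(T2)** $\neg\psi\in X(w)$ iff $\psi\notin X(w)$, and $\psi\vee\chi\in X(w)$ iff $\psi\in X(w)$ or $\chi\in X(w)$.
- **(T3)** $\langle\pi\rangle\psi\in X(w)$ iff $\psi\in X(wu)$ for some $u\in\mathcal L(\pi)$.

A trace describes one state. To describe an $R_i$-class, we use a tree $Y$ that lists what agent $i$ considers possible after each word.

**Definition 7.** A trace $X$ *$i$-fits* a tree $Y:\Sigma^*\to2^{F_i}$ if, for all $w$ alive in $X$ and all $\psi\in F_i$,

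$$\psi\in X(w)\ \Rightarrow\ \psi\in Y(w)\qquad\text{and}\qquad\hat K_i\psi\in X(w)\iff\psi\in Y(w).$$

Let $G_0$ be the set of all traces. For $k\ge0$:

- $Y$ is an *$(i,k)$-view* if, whenever $\psi\in Y(w)$, some $X\in G_k$ $i$-fits $Y$ and has $\psi\in X(w)$. We call $X$ a *witness* for $(w,\psi)$.
- $G_{k+1}$ is the set of traces that, for every agent $i$, $i$-fit some $(i,k)$-view.

### 4.2 Completeness

**Proposition 8.** *If $\varphi$ is satisfiable, then for every $k$ some $X\in G_k$ has $\varphi\in X(\varepsilon)$.*

*Proof.* Take a model of $\varphi$. For each state $s$ and each $R_i$-class $C$, put

$$X_s(w)=\{\psi\in Sub\mid s,w\models\psi\},\qquad Y_C(w)=F_i\cap\bigcup_{t\in C}X_t(w).$$

By (2), each $X_s$ is a trace. By (1), $X_s$ $i$-fits $Y_C$ whenever $s\in C$. If all the $X_s$ lie in $G_k$, then each $Y_C$ is an $(i,k)$-view, so all the $X_s$ lie in $G_{k+1}$. The claim follows by induction on $k$. ∎

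### 4.3 Soundness

Expectations must be regular, so we need regular traces. The next lemma is proved in Section 5.2, independently of the rest of this subsection.

**Lemma 9.**

1. *If some $X\in G_k$ has $\varphi\in X(\varepsilon)$, then some regular $X\in G_k$ does.*
2. *Each regular $X\in G_{k+1}$ $i$-fits a regular $(i,k)$-view.*
3. *If $Y$ is a regular $(i,k)$-view and $\psi\in Y(w)$, then $(w,\psi)$ has a regular witness.*

**Proposition 10.** *If $ad(\varphi)\le d$ and some $X\in G_d$ has $\varphi\in X(\varepsilon)$, then $\varphi$ is satisfiable.*

*Proof.* We create states $s$, each with a *rank* $k$ and a regular trace $X_s\in G_k$, using Lemma 9 for all choices. We begin with a root of rank $d$ whose trace contains $\varphi$ at $\varepsilon$.

Let $s$ have rank $k+1$, and let $i$ be any agent other than the one through which $s$ was created. For the root, $i$ ranges over all agents. Choose a regular $(i,k)$-view $Y$ that $X_s$ $i$-fits. For each pair $(w,\psi)$ with $\psi\in Y(w)$, create *through $i$* a new state of rank $k$ whose trace is a regular witness for $(w,\psi)$. Declare $s$ and these new states to be an $R_i$-class $C$. Then all traces in $C$ $i$-fit $Y$, and

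$$Y(w)=F_i\cap\bigcup_{t\in C}X_t(w)\quad\text{for all }w.\tag{3}$$

Each state lies in at most one declared class per agent. All remaining classes are singletons. Put $V(s)=X_s(\varepsilon)\cap\mathcal P$, and let $Exp(s)$ denote the regular language of the words alive in $X_s$. This language is prefix-closed, so $s$ survives exactly these words.

Call $\psi\in Sub$ *safe* at the root if $ad(\psi)\le d$. Call it safe at a state of rank $k$ created through $i$ if $ad(\hat K_i\psi)\le k+1$. Subformulas of safe formulas are safe. We also need the following observation.

*If $\hat K_j\psi$ is safe at $s$, then the $R_j$-class of $s$ is a declared class, and $\psi$ is safe at all its members.*

Indeed, let $s$ have rank $k$. There are two cases.

- Suppose $s$ was created through $j$. Then $ad(\hat K_j\psi)=ad(\hat K_j\hat K_j\psi)\le k+1$, so $\psi$ is safe at $s$ and at its siblings. Since $ad(\psi)\le k+1$, it is also safe at their parent, which has rank $k+1$.
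- Otherwise, safety gives $ad(\hat K_j\psi)\le k$. So $k\ge1$, and we declared an $R_j$-class consisting of $s$ and states of rank $k-1$ created through $j$. The formula $\psi$ is safe at all of them.

We now show by induction on $\psi$ that, if $\psi$ is safe at $s$, then for all $w$,

$$\psi\in X_s(w)\iff s,w\models\psi.$$

Both sides fail if $w$ is not alive in $X_s$, so assume it is. The atomic and Boolean cases follow from (T1) and (T2). The case $\langle\pi\rangle\chi$ follows from (T3) and (2).

For $\hat K_j\chi$, let $C$ be the $R_j$-class of $s$ and $Y$ its view. By fitting, $\hat K_j\chi\in X_s(w)$ iff $\chi\in Y(w)$. By (3), this holds iff $\chi\in X_t(w)$ for some $t\in C$. By the observation, the induction hypothesis and (1), this holds iff $s,w\models\hat K_j\chi$.

Since $\varphi$ is safe at the root, it is true there. ∎

## 5 POL satisfiability by tree automata

### 5.1 On tree automata

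A *nondeterministic Büchi tree automaton* (NBT) has a finite set $Q$ of states, some initial and some accepting. Its transitions have the form $(q,\lambda,(q_a)_{a\in\Sigma})$, where $\lambda$ is a label. A run on a tree $Z$ is a map $r:\Sigma^*\to Q$ such that $r(\varepsilon)$ is initial and every $(r(w),Z(w),(r(wa))_a)$ is a transition. The run is accepting if every infinite branch meets accepting states infinitely often.

An *alternating* Büchi tree automaton instead assigns to each state and label a positive Boolean combination of instructions "send a copy in state $q$ to child $a$". Every infinite sequence of successive copies must meet accepting states infinitely often.

We use two classical facts.

- **Fact A** ([8]; see [9] for trees). An alternating Büchi tree automaton with $m$ states has an equivalent NBT with $2^{O(m)}$ states. It can be computed in time polynomial in $2^{m|\Sigma|}$ and the size of the given automaton.
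- **Fact B** ([10, 11]). Emptiness of an NBT is decidable in polynomial time. An NBT that accepts some tree accepts a regular tree.

Projecting away a component of the labels costs no states. Intersecting $r$ NBTs with $m_1,\dots,m_r$ states gives an NBT with $r\,m_1\cdots m_r$ states.

### 5.2 Translation of POL into automata

Let $n=|\varphi|+|\Sigma|$.

**Lemma 11.** *$G_0$ is recognised by an NBT with $2^{n^{O(1)}}$ states.*

*Proof.* By Fact A, an alternating automaton with polynomially many states suffices. Prefix-closure, (T1) and (T2) are checked by copies that visit all nodes and remember at most one proposition and one bit.

For (T3), take a nondeterministic word automaton for $\pi$, of linear size and without $\varepsilon$-moves. Let $w$ be alive.

- If $\langle\pi\rangle\psi\in X(w)$, one copy guesses a path from $w$ and a run of the word automaton along it. It stops successfully when that run is in a final state and the label contains $\psi$.
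- If $\langle\pi\rangle\psi\notin X(w)$, copies follow all paths and all runs. They check that $\psi$ is absent whenever the run is in a final state.

The guessing states are non-accepting, and all other states are accepting. ∎

The next lemma is the heart of the upper bound. A view may need infinitely many witnesses, but it is enough to record which automaton states they use at each node.

**Lemma 12.** *If $G_k$ is recognised by an NBT with $m$ states, then the $(i,k)$-views are recognised by an NBT with $2^{O(m)}$ states.*

*Proof.* Fitting is a condition on each pair of labels $(X(w),Y(w))$ separately. So some NBT $\mathcal A$ with state set $Q$, $|Q|=m$, accepts exactly the pairs $(X,Y)$ such that $X\in G_k$ $i$-fits $Y$.

Let $Y$ and $U:\Sigma^*\to2^Q$ be trees. Call a transition $(q,(x,Y(w)),(q_a)_a)$ of $\mathcal A$ *available at $w$* if $q\in U(w)$ and $q_a\in U(wa)$ for all $a$. We claim that $Y$ is an $(i,k)$-view iff some $U$ satisfies the following conditions.

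- **(U1)** All states in $U(\varepsilon)$ are initial.
- **(U2)** Each state in $U(wa)$ is the component $q_a$ of a transition available at $w$.
- **(U3)** Each $\psi\in Y(w)$ belongs to the component $x$ of a transition available at $w$.
- **(U4)** From each $q\in U(w)$, the automaton $\mathcal A$ accepts the subtree of $Y$ at $w$, paired with some first component.

If $Y$ is a view, let $U(w)$ be the set of all $r(w)$, where $r$ ranges over the accepting runs of $\mathcal A$ on pairs $(X,Y)$. Conditions (U1), (U2) and (U4) are immediate, and the witnesses give (U3).

Conversely, assume (U1)–(U4) and let $\psi\in Y(w)$. Choose a transition at $w$ by (U3). Walking up from $w$, use (U2) to choose a matching available transition at each proper prefix of $w$. By (U1), we reach the root in an initial state. Every node that hangs off this finite path has received a state from $U$, so (U4) supplies labels and an accepting run on its subtree. Every infinite branch eventually stays in one of these subtrees. We have thus built an accepting run on a pair $(X,Y)$ with $\psi\in X(w)$, which proves the claim.

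Conditions (U1)–(U3) are checked by an NBT whose state at $w$ is $U(w)$. Condition (U4) is checked by an alternating automaton with $m+1$ states. Its extra state is accepting, visits every node $w$, and starts $\mathcal A$ there in each $q\in U(w)$, guessing the first components of the labels. Apply Fact A, intersect the two NBTs, and project away $U$. ∎

**Proposition 13.** *NBTs for $G_k$ and for the $(i,k)$-views can be computed from $\varphi$ and $k$. For fixed $k$, the NBT for $G_k$ is computed in time $\exp_{k+1}(n^{O(1)})$.*

*Proof.* Start with Lemma 11, and suppose we have an NBT for $G_k$ with at most $m_k$ states. For each of the at most $n$ agents, take the NBT of Lemma 12, add $X$ to its labels, require fitting, and project away $Y$. The intersection of these automata with the one for $G_0$ recognises $G_{k+1}$.

We can therefore take $m_0=2^{n^{O(1)}}$ and $m_{k+1}=m_0\,2^{O(nm_k)}$. All alphabets and transition tables used to construct the NBT for $G_k$ have size polynomial in $m_k^{|\Sigma|}$, and so does the running time. ∎

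*Proof of Lemma 9.* Each item asks for a regular member of a non-empty set of trees. That set is obtained from $G_k$, or from the set of $(i,k)$-views, by fixing part of the label at one node, by requiring fitting with a given regular tree, or both. An NBT can check these requirements, since the labels of a regular tree are computed by a finite word automaton. Now apply Proposition 13 and Fact B. ∎

*Proof of the upper bound in Theorem 2.* Let $ad(\varphi)\le d$. By Propositions 8 and 10, $\varphi$ is satisfiable iff some $X\in G_d$ has $\varphi\in X(\varepsilon)$. By Proposition 13 and Fact B, this is decided in time $\exp_{d+1}(n^{O(1)})$. ∎

## 6 Lower bound

In this section all words are over $\{a,b\}$. Put $\sigma=a+b$ and $\mathsf{end}=[\sigma]\bot$.

A formula $\theta$ is an *$L$-timer* if, in every model, a state satisfying $\theta$ survives exactly the words of length at most $L$. Applying this to $\mathcal M|_w$, we see that if $t,w\models\theta$, then $t$ survives $wu$ iff $|u|\le L$, and $t,wu\models\mathsf{end}$ iff $|u|=L$.

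**An exponential timer.** Let $\ell_1,\dots,\ell_n$ be the first $n$ primes, and let $L_0\ge2^n$ be their product. Define

$$\mathsf{mult}=\bigwedge_{j\le n}\ \bigwedge_{0<r<\ell_j}[\sigma^r;(\sigma^{\ell_j})^*]\neg\mathsf{end},$$

$$\theta_0=\neg\mathsf{end}\wedge\mathsf{mult}\wedge[\sigma^*](\langle a\rangle\top\leftrightarrow\langle b\rangle\top)\wedge[\sigma;\sigma^*](\mathsf{mult}\to\mathsf{end}).$$

Since $\ell_n=O(n^2)$, these formulas have size polynomial in $n$.

**Lemma 14.** *A state satisfies $\theta_0$ iff it survives exactly the words of length at most $L_0$.*

*Proof.* The formula $\mathsf{mult}$ says that $\mathsf{end}$ can hold only after a number of further steps divisible by $L_0$.

Suppose $\theta_0$ holds. By the first two conjuncts, $\mathsf{end}$ holds only at depths that are positive multiples of $L_0$. By the third, the state then survives all words of length at most $L_0$. At depth $L_0$ the formula $\mathsf{mult}$ holds, so the fourth conjunct gives $\mathsf{end}$.

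Conversely, if the state survives exactly these words, then $\mathsf{mult}$ holds at depths $0$ and $L_0$ and nowhere in between. So $\theta_0$ holds. ∎

**Queue machines.** A *queue machine* $\mathcal Q$ has a finite set $Q$ of control states and a disjoint finite set $\Gamma$ of symbols, including a blank $0$. It has an initial state $q_0$ and two halting states $acc$ and $rej$. Every other control state is existential or universal. It also has functions $\delta_a,\delta_b:Q\times\Gamma\to Q$ and $out:Q\times\Gamma\to\Gamma$.

For $e\in\{a,b\}$, the $e$-successor of a non-halting configuration $(q,\gamma_0\cdots\gamma_{L-1})$ is

$$\big(\delta_e(q,\gamma_0),\ \gamma_1\cdots\gamma_{L-1}\,out(q,\gamma_0)\big).$$

Given an input $y=y_0\cdots y_{|y|-1}$ and a length $L\ge|y|$, put $c_\varepsilon=(q_0,y\,0^{L-|y|})$, and let $c_{ue}$ be the $e$-successor of $c_u$. Let $T$ be the set of words $u$ for which $c_u$ is defined. In all our uses $T$ is finite. A configuration is *accepting* if its control state is $acc$, or it is existential with an accepting successor, or it is universal with both successors accepting. The machine accepts if $c_\varepsilon$ is accepting.

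We need two machines, neither of which depends on $L$.

*The counter.* Its input is $\#$ and its initial state is $copy$. Its non-halting states are universal, and $\delta_a=\delta_b$. The table gives the next state and the appended symbol.

| | reads $\#$ | reads $0$ | reads $1$ |
|---|---|---|---|
| $copy$ | $inc,\ \#$ | $copy,\ 0$ | $copy,\ 1$ |
| $inc$ | $acc,\ \#$ | $copy,\ 1$ | $inc,\ 0$ |

For $L\ge2$, each pass of $L$ steps increments a number with $L-1$ bits. The number overflows in pass $2^{L-1}$, and one more step leads to $acc$. So every branch accepts after exactly $L\,2^{L-1}+1\ge2^L$ steps.

*The simulator.* Fix a problem $A$ in $(d+1)$EXPTIME. By [12], $A$ is decided by a one-tape alternating Turing machine $M$ in space $\exp_d(n)$, where $n>|x|$ is polynomial in the length of the input $x$. We may assume that $M$ halts on all branches, does not start in a halting state, and has two transitions, named $a$ and $b$, in each non-halting configuration.

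Let $L\ge\exp_d(n)$. Write a configuration of $M$ as $z_1\cdots z_L$, with the scanned cell tagged by the state of $M$. After transition $e$, cell $j$ contains $z'_j=succ_e(z_{j-1},z_j,z_{j+1})$, where $succ_e$ is a fixed function and $z_0=z_{L+1}=\#$.

The simulator starts on the initial configuration of $M$ on $x$, and keeps the state of $M$ in its control. It performs one step of $M$ in $L+1$ steps of its own:

- The first step reads $z_1$ and appends $\#$. It is existential or universal as the state of $M$ is, and its direction $e$ is stored in the control.
- In the remaining steps $\delta_a=\delta_b$. On reading $z_{j+1}$, the simulator appends $z'_j$, having kept $z_{j-1}$ and $z_j$ in its control.

The pass ends when $\#$ is read, and the queue then holds $z'_1\cdots z'_L$. The simulator has seen the new state of $M$ among the appended symbols, and it accepts or rejects if $M$ does. So it halts on all branches, and it accepts iff $x\in A$.

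**Encoding a computation.** Treat control states and symbols as propositions. Fix an agent $i$ and put

$$\underline p=\hat K_i(p\wedge\mathsf{end}).$$

Say that an $R_i$-class $C$ *shows $p$ at $w$* if $t,w\models p\wedge\mathsf{end}$ for some $t\in C$. By (1), for every $s\in C$ that survives $w$, we have $s,w\models\underline p$ iff $C$ shows $p$ at $w$. Thus $\underline p$ is a variable that is shared by the whole class and can change with the observations.

Given an $L$-timer $\theta$, let $\mathsf{run}_i(\mathcal Q,y,\theta)$ be the conjunction of the following formulas:

$$\underline{q_0}\ \wedge\ \hat K_i\Big(\theta\wedge\bigwedge_{m<|y|}[\sigma^m]\,\underline{y_m}\ \wedge\ [\sigma^{|y|};\sigma^*](\mathsf{end}\vee\underline0)\Big),\tag{4}$$

$$[\sigma^*]\big(\neg\underline{rej}\wedge(\underline{acc}\to\mathsf{end})\big),\tag{5}$$

and, for each non-halting $q$ and each $\gamma\in\Gamma$,

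$$[\sigma^*]\Big(\underline q\wedge\underline\gamma\ \to\ \big(\langle a\rangle\underline{\delta_a(q,\gamma)}\circ_q\langle b\rangle\underline{\delta_b(q,\gamma)}\big)\wedge\hat K_i\big(\theta\wedge[\sigma^*](\mathsf{end}\to\underline{out(q,\gamma)})\big)\Big).\tag{6}$$

Here $\circ_q$ is $\wedge$ if $q$ is universal and $\vee$ if $q$ is existential. In (6), the timer delivers the appended symbol exactly $L$ steps later, when it reaches the front of the queue.

**Lemma 15.** *Let $\theta$ be an $L$-timer, let $L\ge\max(2,|y|)$, and suppose that $\mathcal Q$ halts on all branches on input $y$ with length $L$.*

1. *If $\mathsf{run}_i(\mathcal Q,y,\theta)$ is satisfiable, then $\mathcal Q$ accepts.*
2. *If $\mathcal Q$ is the counter and $y=\#$, then $\mathsf{run}_i(\mathcal Q,y,\theta)$ is an $(L\,2^{L-1}+1)$-timer.*

*Proof.* Let $s$ satisfy the formula, and let $C$ be its $R_i$-class. For $u\in T$ with $c_u=(q,\gamma_0\cdots\gamma_{L-1})$, call $u$ *displayed* if $s$ survives $u$, $C$ shows $q$ at $u$, and $C$ shows $\gamma_{|v|}$ at $uv$ for all $v$ with $|v|<L$. The class may show other propositions as well; this does no harm.

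The word $\varepsilon$ is displayed by (4), because the state witnessing $\hat K_i$ survives every word shorter than $L$ without satisfying $\mathsf{end}$ there.

Let $u$ be displayed, with $c_u$ as above. If $q$ is halting, then (5) gives $q=acc$ and $s,u\models\mathsf{end}$.

Otherwise, the premise of (6) for $(q,\gamma_0)$ holds at $s,u$. The timer in (6) ensures that $C$ shows $out(q,\gamma_0)$ at $uv$ for all $v$ with $|v|=L$. So the queue of $c_{ue}$ is correctly shown from $ue$ onwards, for both letters $e$. By the first conjunct in the conclusion of (6), both $ua$ and $ub$ are displayed if $q$ is universal, and at least one of them is displayed if $q$ is existential.

By induction from the leaves of $T$, the configuration $c_u$ is accepting for every displayed $u$. This proves item 1.

For the counter, every word of length at most $L\,2^{L-1}+1$ is displayed, so $s$ survives it. At that length $\mathsf{end}$ holds. This proves item 2. ∎

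**The reduction.** Let $i_k=1$ for odd $k$ and $i_k=2$ for even $k$. For $1\le k<d$, let $(\mathcal Q_k,y^{(k)})$ be the counter with input $\#$. Let $(\mathcal Q_d,y^{(d)})$ be the simulator with its input for $x$. Define

$$\theta_k=\mathsf{run}_{i_k}(\mathcal Q_k,y^{(k)},\theta_{k-1})\qquad(1\le k\le d).$$

By Lemmas 14 and 15, $\theta_k$ is an $L_k$-timer for each $k<d$, where $L_k=L_{k-1}2^{L_{k-1}-1}+1$ for $k\ge1$. In particular $L_{d-1}\ge\exp_d(n)$, which is enough for the simulator.

Each $\theta_k$ contains a constant number of copies of $\theta_{k-1}$. So for fixed $d$, the formula $\theta_d$ is computable in polynomial time. The formula $\theta_0$ has no knowledge operators, and step $k$ adds only operators of agent $i_k$. Hence $ad(\theta_d)\le d$, and $\theta_1$ uses a single agent.

**Proposition 16.** *If $\theta_d$ is satisfiable, then $x\in A$. If $x\in A$, then $\theta_d$ has a finite model.*

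*Proof.* The first statement follows from Lemma 15(1). For the second, assume $x\in A$, so that each $\mathcal Q_k$ accepts with queue length $L_{k-1}$.

For $0\le k\le d$ and each word $w$, we define a finite model $N(k,w)$ with a *root* whose valuation is empty. The model $N(0,w)$ is a single state with expectation $w;\sigma^{L_0}$.

For $k\ge1$, let $(c_u)_{u\in T}$ be the computation of $\mathcal Q_k$ with $L=L_{k-1}$. Let $D$ be the set of $u\in T$ such that $c_v$ is accepting for every prefix $v$ of $u$. A *marker for $p$ at $v$* is a state with valuation $\{p\}$ and expectation $v$; it satisfies $p\wedge\mathsf{end}$ after $v$ and after no other word. The model $N(k,w)$ consists of:

- a root whose expectation denotes the finite language $wD$;
- for each $u\in T$, with $c_u=(q,\gamma_0\cdots\gamma_{L-1})$, a marker for $q$ at $wu$ and markers for $\gamma_{|v|}$ at $wuv$ for all $v$ with $|v|<L$;
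- for each $u\in D$, a disjoint copy of $N(k-1,wu)$.

The root, these markers and the roots of these copies form one $R_{i_k}$-class $C$. The classes declared inside the copies are kept, and all other classes are singletons. This is consistent because $i_k\ne i_{k-1}$. For the same reason, $C$ is not enlarged when $N(k,w)$ is used at the next level.

We show by induction on $k$ that, within $N(d,\varepsilon)$, the root $t$ of every copy of $N(k,w)$ satisfies $t,w\models\theta_k$. For $k=0$ this is Lemma 14.

Let $k\ge1$. Roots have empty valuations, so the markers alone determine what $C$ shows. For $u\in T$, the class shows at $wu$ the control state of $c_u$, the first symbol of $c_u$, and nothing else. Indeed, if $u=u'v$ with $|v|<L$, then the symbol at position $|v|$ of $c_{u'}$ is the first symbol of $c_u$.

By the induction hypothesis, for each $u\in D$ the class $C$ contains a state $t_u$ with $t_u,wu\models\theta_{k-1}$. Also, $t$ survives $wu$ iff $u\in D$. We check the three schemes at $t,w$.

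- Formula (4) holds by the markers for $c_\varepsilon$, with $t_\varepsilon$ witnessing $\hat K_{i_k}$.
- Formula (5) holds because no $c_u$ with $u\in D$ has control state $rej$, and those with control state $acc$ are leaves of $D$.
- For (6), let $u\in D$. The premise holds at $wu$ only if $q$ and $\gamma$ are the control state and first symbol of $c_u$. Since $c_u$ is accepting, $D$ contains both of $ua,ub$ if $q$ is universal, and at least one if $q$ is existential. This gives the first conjunct. The second is witnessed by $t_u$: if $|ev|=L$, then the markers for $c_{ue}$ show its last symbol, $out(q,\gamma)$, at $wuev$.

Hence the root of $N(d,\varepsilon)$ satisfies $\theta_d$. ∎

This completes the proof of Theorem 2.

*Proof of Corollary 3.* With one agent, every formula has alternation depth at most one, so item 1 is the case $d=1$ of Theorem 2. That case also gives the 2EXPTIME-hardness in item 2. Decidability holds because the algorithm of Section 5 can be run with $d=ad(\varphi)$.

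Finally, suppose that satisfiability with two or more agents were in $k$EXPTIME for some $k\ge1$. Theorem 2 with $d=k$ would give $(k+1)\mathrm{EXPTIME}\subseteq k\mathrm{EXPTIME}$, contradicting the time hierarchy theorem. ∎

## 7 Related work

**Public Observation Logic.** POL was introduced in [2]. Its model checking is studied in [3], and satisfiability of its star-free fragment in [4]. Our lower bound relies on the star and does not conflict with those results. The closest work is [1]. From it we keep the idea of reading a computation tree of an alternating machine along the observations $a$ and $b$, and the presentation of machine steps by the functions $succ_a$ and $succ_b$. We know of no earlier correction of its main theorem.

**Temporal logics.** Halpern and Vardi [5] proved non-elementary lower bounds for logics of knowledge and time with two agents, gaining one exponential per alternation of agents. Their method builds on Stockmeyer's yardsticks [6], and our timers adapt that idea to POL. Measuring an exponential length with primes goes back to Stockmeyer and Meyer [13]. Alternation depth also governs the complexity of model checking knowledge and time [15]. In that setting, Bollig et al. [16] track sets of automaton states to evaluate knowledge, much as Lemma 12 does.

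**Dynamic logics and products.** Traces and views are variants of the runs and quasimodels used for products of modal logics [7]. Göller, Jung and Lohrey [14] proved that the product of two-agent S5 with K is non-elementary, a phenomenon close to Corollary 3(2). Deciding deterministic PDL by Büchi tree automata, on which Lemma 11 is modelled, is due to Vardi and Wolper [11].

## 8 Perspectives

With at least two letters, POL satisfiability is 2EXPTIME-complete at alternation depth one. With at least two agents, each further alternation costs exactly one exponential.

We leave two questions open. By Proposition 5, satisfiability in finite models is a different problem. Our lower bounds apply to it, so restricting to finite models does not restore the bound of [1], but our algorithm does not decide it. We have also not determined the exact complexity over a one-letter alphabet.
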